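# A Short Convergence Proof for $z$-SignFedAvg: One Descent Step per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In $z$-SignFedAvg, each client runs several local SGD steps, adds noise to its accumulated gradient, and transmits only the signs. Tang, Wang and Chang proved convergence by analyzing uncompressed federated averaging step by step and then estimating the cost of compression. We give a proof that needs neither analysis. It applies the descent inequality once per round, uses the fact that a sign has variance at most one, and completes a square. It recovers their main theorem with the same convergence metric, stepsize range and constants, and it covers uniform noise at the same time. The argument also shows that the compression bias enters quadratically. For Gaussian noise and a fixed number of local steps, this improves the rate from $\mathcal O((n\tau)^{-1/3})$ to $\mathcal O((n\tau)^{-2/5})$, where each of the $n$ clients makes $\tau$ gradient queries.

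## 1 Introduction

In federated learning, a server coordinates $n$ clients to solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
$$

where client $i$ has access only to stochastic gradients of the smooth, possibly non-convex function $f_i$. Communication can be saved by taking $E$ local steps between messages, as in FedAvg [7], or by sending one sign per coordinate, as in SignSGD [2]. The algorithm $z$-SignFedAvg of Tang, Wang and Chang [10] does both. Their main result, [10, Theorem 1], bounds the mean squared gradient norm along the averages of the clients' iterates.

**The existing proof.** The proof in [10] passes through the point that an uncompressed round would have reached. One lemma tracks the objective through the $E$ stochastic steps leading to that point. Another bounds the change in the objective when the compressed update is used instead. Each needs its own descent inequality and variance calculation. We work directly with the update that the server makes.

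**Main contributions.**

1. **A one-step proof.** We condition only on the start of a round. The messages are then independent vectors of signs, so one variance bound covers both the minibatch noise and the injected noise. A completed square connects the mean update to the gradients at all intermediate iterates.
2. **One argument for all noise parameters.** The theorem for finite $z$ and the convergence bound for $z=+\infty$ follow from the same lemma.
3. **A sharper bound.** Two of the six terms in the original bound can be deleted, and the variance term can be divided by four. The bias contributes at order $\sigma^{-4z}$ rather than $\sigma^{-2z}$, where $\sigma$ is the noise scale.

**Organization.** Section 2 describes the noisy sign operator. Section 3 states the algorithm and the results, and Section 4 concludes. Appendix A compares the two proofs, Appendix B proves the results, and Appendix C discusses the smoothness hypothesis.

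**Notations.** We write $x(j)$ for coordinate $j$ of $x$, $\|\cdot\|_k$ for the $\ell_k$-norm, and $\|\cdot\|$ for the Euclidean norm. The operator $\mathrm{Sign}$ acts coordinatewise, with $\mathrm{Sign}(0)=1$. Results of [10] are numbered as in its arXiv version.

### 1.1 Related works

**Stochastic sign-based methods.** Randomized signs were used to handle heterogeneous data in [3, 4, 8]. The algorithm and noise family studied here are due to [10]. So are Lemma 1 and, up to its formulation, the moment estimate in Appendix B.3. We reprove both. We know of no earlier proof of their theorem other than their own.

**Descent along averaged iterates.** Stich [9] and Yu, Yang and Zhu [12] analyze local SGD by following the average of the clients' iterates at every local step. Lemma 5 of [10] follows the argument of [12]. We do not use this argument.

**Descent over a whole round.** Treating a round as one step is an established technique; see Karimireddy et al. [5] and Yang, Fang and Liu [11]. Their non-convex results concern gradients at the server iterates and require local stepsizes of order at most $1/(LE)$, where $L$ is the smoothness constant. The theorem of [10] concerns the random intermediate averages and allows stepsizes up to $1/L$. Inequality (10) below handles both differences.

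**Biased gradient methods.** Quadratic dependence on the bias is familiar for SGD. Our argument for $E=1$ is that of the modified descent lemma of Ajalloeian and Stich [1]. Li and Li [6] treat local steps with biased compressors whose error is bounded relative to the input. A noisy sign has no such bound, since its output has constant norm.

## 2 Sign operator with injected noise

This section records what we need about the mean of a noisy sign.

**Definition 1 ($z$-distribution [10]).** For a positive integer $z$, the $z$-distribution has density

$$
p_z(r)=\frac{e^{-r^{2z}/2}}{2\eta_z},\qquad \eta_z=2^{1/(2z)}\,\Gamma\Big(1+\frac1{2z}\Big).
$$

For $z=+\infty$ it is the uniform distribution on $[-1,1]$, and $\eta_\infty=1$.

Let $\xi$ have independent coordinates with this law. For $\sigma>0$, put

$$
\phi(u)=\eta_z\sigma\,\mathbb E[\mathrm{Sign}(u+\sigma\xi)].
$$

**Lemma 1.** *For all $u\in\mathbb R^d$, we have $\|\phi(u)\|\le\|u\|$. If $z<+\infty$, then*

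$$
\|\phi(u)-u\|\le \frac{\|u\|_{4z+2}^{2z+1}}{(4z+2)\sigma^{2z}}.
$$

*If $z=+\infty$ and $\|u\|_\infty\le\sigma$, then $\phi(u)=u$.*

## 3 Convergence of $z$-SignFedAvg

**Algorithm 1 ($z$-SignFedAvg [10]).** Given $x_0$, a client stepsize $\gamma>0$ and a server stepsize $\eta$, repeat the following for $t=1,\dots,T$.

1. Client $i$ sets $x^i_{t-1,0}=x_{t-1}$. For $s=1,\dots,E$, it calls its gradient oracle $g_i$ and updates
$$
g^i_{t-1,s}=g_i(x^i_{t-1,s-1}),\qquad x^i_{t-1,s}=x^i_{t-1,s-1}-\gamma g^i_{t-1,s}.
$$
2. Client $i$ forms $U^i_{t-1}=\sum_{s=1}^E g^i_{t-1,s}$, draws a copy $\xi^i_{t-1}$ of $\xi$, and sends $\Delta^i_{t-1}=\mathrm{Sign}(U^i_{t-1}+\sigma\xi^i_{t-1})$.
3. The server sets $x_t=x_{t-1}-\frac{\eta\gamma}{n}\sum_{i=1}^n\Delta^i_{t-1}$.

Each oracle call and each noise vector uses fresh independent randomness.

**Assumption 1.** The following hold for all $i$ and all $x,y\in\mathbb R^d$.

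- **A.1** $\mathbb E[g_i(x)]=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\zeta^2$.
- **A.2** There are constants $L_1,\dots,L_d\ge0$, with maximum $L$, such that $\nabla f_i$ is $L$-Lipschitz and
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\sum_{j=1}^dL_j\,(y(j)-x(j))^2. \tag{1}
$$
- **A.3** $f(x)\ge f^*$.
- **A.4** $\|\nabla f_i(x)\|\le G$.

**Remark 1.** These are the hypotheses used in [10]. That paper expresses smoothness through (1) and uses the Lipschitz bound as an equivalent condition in the proof of its Lemma 5. For non-convex functions, (1) does not imply the Lipschitz bound, so we state both. Appendix C shows that the theorem would be false under (1) alone.

Let $\bar x_{t,s}=\frac1n\sum_i x^i_{t,s}$, $\tau=TE$ and $F=\mathbb E[f(x_0)-f^*]$. The convergence metric is

$$
\mathcal N=\mathbb E\Big[\frac1{\tau}\sum_{t=1}^T\sum_{s=0}^{E-1}\|\nabla f(\bar x_{t-1,s})\|^2\Big].
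$$

We also set

$$
M=\sqrt{\zeta^2+G^2},\qquad D=\gamma LM\sqrt{\tfrac43E(E-1)},\qquad V=\frac{\eta_z^2\gamma\sigma^2\sum_jL_j}{En}.
$$

Both cases below rest on one estimate. Write $\mathbb E_t$ for expectation conditional on the history before round $t$.

**Lemma 2 (One round).** *Let Assumption 1 hold, with $\eta=\eta_z\sigma$ and $\gamma L\le1$. If $\mathbb E_t\|\phi(U^i_{t-1})-U^i_{t-1}\|\le EB$ for every $i$, then*

$$
\frac1E\sum_{s=0}^{E-1}\mathbb E_t\|\nabla f(\bar x_{t-1,s})\|^2\le\frac{2\big(f(x_{t-1})-\mathbb E_tf(x_t)\big)}{E\gamma}+(D+B)^2+V. \tag{2}
$$

### 3.1 Case 1: $z<+\infty$

**Assumption 2.** For all $i$ and $x$, $\ \mathbb E\|g_i(x)-\nabla f_i(x)\|_{4z+2}^{4z+2}\le Q_z$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $z<+\infty$, $\eta=\eta_z\sigma$ and $\gamma L\le 1$. Then*

$$
\mathcal N\le\frac{2F}{\tau\gamma}+(D+B_z)^2+V,\qquad B_z=\frac{E^{2z}\big(G+Q_z^{1/(4z+2)}\big)^{2z+1}}{(4z+2)\sigma^{2z}}. \tag{3}
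$$

*Consequently, the bound of [10, Theorem 1] holds:*

$$
\begin{aligned}
\mathcal N\le{}&\frac{2F}{TE\gamma}+\frac{\gamma\zeta^2L}{n}+\frac{4\gamma^2(E-1)EL^2(\zeta^2+G^2)}{3}\\
&+\frac{2^{2z+1}E^{2z}\sqrt{Q_z+G^{4z+2}}\;G}{\sqrt2\,(2z+1)\sigma^{2z}}+\frac{\gamma2^{4z}E^{4z+1}(Q_z+G^{4z+2})L}{2(2z+1)^2\sigma^{4z}}\\
&+\frac{4\eta_z^2\gamma\sigma^2\sum_jL_j}{En}.
\end{aligned}\tag{4}
$$

*It remains true with the second and fifth terms deleted and the last term divided by four.*

**Bias-variance trade-off.** Since $(D+B_z)^2\le2D^2+2B_z^2$, the bias costs only $\mathcal O(\sigma^{-4z})$. This permits less noise and a larger stepsize.

**Corollary 1.** *In Theorem 1, fix $E$, $z$ and the problem constants, and choose*

$$
\sigma=(n\tau)^{\frac1{8z+2}},\qquad \gamma=n\,(n\tau)^{-\frac{2z+1}{4z+1}}.
$$

*If $\tau\ge n^{3z/(z+1)}$ and $\gamma L\le1$, then $\mathcal N=\mathcal O\big((n\tau)^{-2z/(4z+1)}\big)$.*

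The corresponding exponent in [10, Corollary 1] is $z/(2z+1)$. For Gaussian noise ($z=1$), the exponent rises from $1/3$ to $2/5$.

### 3.2 Case 2: $z=+\infty$

**Assumption 3.** For all $i$ and $x$, $\ \|g_i(x)-\nabla f_i(x)\|_\infty\le Q_\infty$ almost surely.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $z=+\infty$, $\eta=\sigma\ge E(G+Q_\infty)$ and $\gamma L\le1$. Then*

$$
\mathcal N\le\frac{2F}{\tau\gamma}+D^2+V. \tag{5}
$$

The bound in [10, Theorem 3] is the right side of (5) plus $\gamma\zeta^2L/n+3V$, so it follows as well.

**Remark 2.** As observed in [10], some lower bound on $\sigma$ is necessary. For a variant of their example, take $d=1$ and two clients with exact gradients. Let their derivatives equal $3\sigma$ and $-2\sigma$ on $|x-x_0|\le3\gamma E\sigma$, and taper to zero outside. The two messages always cancel, so $x_t=x_0$ and $\mathcal N=\sigma^2/4$ for every $T$.

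## 4 Conclusion

The convergence of $z$-SignFedAvg can be proved without first proving the convergence of FedAvg. One-bit messages bound the variance of an entire round, leaving only the mean update to be studied. A completed square relates that mean to the gradients along the local trajectories, and it also gives a better dependence on the compression bias.

# Appendix

## A Comparison with the existing proof

Both proofs use the mean of the noisy sign, a moment bound for the accumulated gradient, and a bound on how far the clients move. Table 1 lists the differences. In particular, Lemmas 4, 5 and 8 of [10], which make up most of its convergence analysis, are neither used nor reproved here.

| | Proof in [10] | This proof |
|---|---|---|
| Descent inequalities per round | $E$ for the local steps, one for compression | One |
| Objective values tracked | Server iterates and all averaged local iterates | Server iterates |
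| Variance | Minibatch noise and sign noise treated separately | A sign has variance at most one |
| Compression bias | Estimated in both a linear and a quadratic term | One deterministic vector |
| Uniform noise | A separate lemma | Set $B=0$ |

*Table 1: Ingredients of the two proofs.*

## B Proofs

### B.1 Proof of Lemma 1

By symmetry of $p_z$,

$$
\phi(u)(j)=2\eta_z\sigma\int_0^{u(j)/\sigma}p_z(r)\,dr=\int_0^{u(j)}2\eta_z\,p_z(r/\sigma)\,dr.
$$

The last integrand lies in $[0,1]$, which gives $\|\phi(u)\|\le\|u\|$. For $z=+\infty$ it equals $1$ on $[-\sigma,\sigma]$. For finite $z$ it is at least $1-\frac12(r/\sigma)^{2z}$, so

$$
|\phi(u)(j)-u(j)|\le\frac{|u(j)|^{2z+1}}{(4z+2)\sigma^{2z}}.
$$

Square this and sum over $j$. ∎

### B.2 Proof of Lemma 2

Condition on the history before the round and drop the round index. Write $x=x_{t-1}$, $x^+=x_t$, and

$$
v_s=\nabla f(\bar x_s),\qquad w_s=\frac1n\sum_i\nabla f_i(x^i_s),\qquad \mu=\frac{x-\mathbb Ex^+}{\gamma E}=\frac1{nE}\sum_i\mathbb E\,\phi(U^i).
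$$

By A.1 and A.4, $\mathbb E\|g^i_s\|^2\le M^2$. Minkowski's inequality therefore gives

$$
\mathbb E\|x^i_s-x\|^2\le(\gamma sM)^2,\qquad \mathbb E\|U^i\|\le EM. \tag{6}
$$

By A.1, we also have $\frac1n\sum_i\mathbb EU^i=\sum_{s=0}^{E-1}\mathbb Ew_s$. Lemma 1 and the hypothesis on $B$ now yield

$$
\|\mu\|\le M,\qquad \mu=b+\frac1E\sum_{s=0}^{E-1}\mathbb Ew_s \tag{7}
$$

for a deterministic vector $b$ with $\|b\|\le B$.

**The descent step.** The signs $\Delta^1(j),\dots,\Delta^n(j)$ are independent, and each has variance at most one. Hence

$$
\mathbb E\,(x^+(j)-x(j))^2\le\gamma^2E^2\mu(j)^2+\frac{\gamma^2\eta^2}{n}.
$$

Define the deterministic vector $a=\nabla f(x)-\frac12\gamma LE\mu$. Taking expectations in (1) with $y=x^+$ gives

$$
\mathbb Ef(x^+)\le f(x)-\gamma E\langle a,\mu\rangle+\tfrac12\gamma EV. \tag{8}
$$

It remains to show that

$$
\frac1E\sum_{s=0}^{E-1}\mathbb E\|v_s\|^2\le2\langle a,\mu\rangle+(D+B)^2. \tag{9}
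$$

If $E=1$, then $v_0=\nabla f(x)=\mu-b$. Since $\gamma L\le1$,

$$
\|v_0\|^2=2\langle v_0,\mu\rangle-\|\mu\|^2+\|b\|^2\le2\langle a,\mu\rangle+B^2,
$$

which is (9). From now on let $E\ge2$.

**Completing the square.** For any vectors $v,u,a$, expanding $\|v-u-a\|^2\ge0$ gives

$$
\|v\|^2\le2\langle a,u\rangle+\|v-u\|^2+\|v-a\|^2. \tag{10}
$$

Take $v=v_s$ and $u=w_s+b$, and put $r_s^2=\frac1n\sum_i\|x^i_s-x\|^2$. The gradients are $L$-Lipschitz and $\bar x_s$ is the mean of the $x^i_s$, so

$$
\|v_s-w_s\|^2+\|v_s-\nabla f(x)\|^2\le L^2\Big(\frac1n\sum_i\|x^i_s-\bar x_s\|^2+\|\bar x_s-x\|^2\Big)=L^2r_s^2.
$$

Moreover, $\|u-w_s\|\le B$ and $\|a-\nabla f(x)\|\le\frac12\gamma LEM$. By the triangle inequality in $\mathbb R^{2d}$, the last two terms of (10) sum to at most $(Lr_s+\frac12\gamma LEM+B)^2$. Taking expectations, with (6) and Minkowski's inequality, we obtain

$$
\mathbb E\|v_s\|^2\le2\langle a,\mathbb Ew_s+b\rangle+\big(\gamma LM(s+\tfrac E2)+B\big)^2.
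$$

Average this over $s=0,\dots,E-1$. By (7), the first term on the right averages to $2\langle a,\mu\rangle$. For $E\ge2$,

$$
\frac1E\sum_{s=0}^{E-1}\big(s+\tfrac E2\big)^2=E(E-1)+\frac{E^2+2}{12}\le\frac43E(E-1).
$$

By Minkowski's inequality, the second term thus averages to at most $(D+B)^2$. This proves (9), and (8) then gives (2). ∎

### B.3 Proof of Theorem 1

Put $k=4z+2$. In the norm $Y\mapsto(\mathbb E_t\|Y\|_k^k)^{1/k}$, each stochastic gradient has size at most $G+Q_z^{1/k}$. This follows from A.4, Assumption 2 and $\|\cdot\|_k\le\|\cdot\|$. Jensen's inequality and the triangle inequality give

$$
\mathbb E_t\|U^i_{t-1}\|_k^{2z+1}\le\big(\mathbb E_t\|U^i_{t-1}\|_k^k\big)^{1/2}\le E^{2z+1}\big(G+Q_z^{1/k}\big)^{2z+1}.
$$

By Lemma 1, Lemma 2 therefore applies with $B=B_z$. Take expectations in (2), average over $t$, and use $f(x_T)\ge f^*$. This proves (3).

To obtain (4), we first check that

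$$
\mathcal N\le\frac{2F}{\tau\gamma}+D^2+2GB_z+V. \tag{11}
$$

If $D+B_z\le G$, then $(D+B_z)^2\le D^2+2GB_z$, so (11) follows from (3). Otherwise, A.4 gives

$$
\mathcal N\le G^2\le D^2+2G(G-D)\le D^2+2GB_z.
$$

Finally, convexity gives $(G+Q_z^{1/k})^k\le2^{k-1}(G^k+Q_z)$. Taking square roots shows that $2GB_z$ is at most the fourth term of (4). The third term of (4) is $D^2$, the last is $4V$, and the second and fifth are nonnegative. Thus (11) implies (4) and its stated strengthening. ∎

### B.4 Proof of Corollary 1

Let $\varepsilon=(n\tau)^{-2z/(4z+1)}$. The chosen parameters satisfy

$$
\frac1{\tau\gamma}=\frac{\gamma\sigma^2}{n}=\sigma^{-4z}=\varepsilon.
$$

The condition $\tau\ge n^{3z/(z+1)}$ is equivalent to $\gamma^2\le\varepsilon$. Substitute into (3) and use $(D+B_z)^2\le2D^2+2B_z^2$. ∎

### B.5 Proof of Theorem 2

Almost surely, $\|U^i_{t-1}\|_\infty\le E(G+Q_\infty)\le\sigma$. By Lemma 1, Lemma 2 applies with $B=0$. Take expectations in (2) and average over $t$. ∎

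## C The Lipschitz condition cannot be omitted

This example supports Remark 1 and is not used in the proofs. It shows that (4) can fail if $f$ and the $f_i$ satisfy only the upper bound (1).

Fix a finite $z$. Take $d=1$, $E=2$, $\gamma=1/20$, $x_0=0$, an even $n$, and exact gradients. Each $f_i'$ is piecewise linear and vanishes outside $[-4,4]$. For half of the clients, it interpolates

$$
(-4,0),\ (-1,-1),\ (\gamma/3,-1),\ (2\gamma/3,-3),\ (1,-3),\ (4,0).
$$

For the other half, it interpolates

$$
(-4,0),\ (-1,2),\ (1,2),\ (4,0).
$$

All slopes are at most $1$, so $f$ and every $f_i$ satisfy (1) with $L_1=1$. We may take $G=3$, $\zeta=Q_z=0$ and $F\le12$.

When $|x_{t-1}|\le\gamma/3$, the two groups have accumulated gradients $-4$ and $4$. Since $\phi$ is odd, the server increment has conditional mean zero, and its conditional variance is at most $\gamma^2\eta^2/n$. Stop the process when it first leaves $[-\gamma/3,\gamma/3]$. Chebyshev's inequality for the stopped martingale bounds the probability of leaving within $T$ rounds by $9T\eta^2/n$.

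On this interval $f'=1/2$, so the terms with $s=0$ alone give

$$
\mathcal N\ge\frac18\Big(1-\frac{9T\eta^2}{n}\Big).
$$

As $n\to\infty$, this lower bound tends to $1/8$. The right side of (4) has limit at most $240/T+0.06+\mathcal O(\sigma^{-2z})$, which is below $1/8$ for large $T$ and $\sigma$. Hence (4) fails for such $T$ and $\sigma$ once $n$ is large enough.
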